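# On Dynamic Pricing with Covariates That React to Past Sales

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Talluri and Li proved an $O(d\sqrt T\log T)$ regret bound for pricing under generalized linear demand with $d$ arbitrary covariates. Later work lowered the worst-case rate to $\sqrt{dT}$. We determine how much of this improvement survives if the seller must also have low regret when the covariates turn out to be irrelevant. The answer depends on the lag $\tau$ with which covariates react to past prices and sales.

Let $T\ge d^4$ and $\sqrt T\le B\le\sqrt{dT}$. Among policies with regret $B$ under irrelevant covariates, the best worst-case regret is, up to logarithmic factors,
$$\sqrt{dT}+T\min\Big\{\frac dB,\ \Big(\frac{d}{B\tau}\Big)^{1/3}\Big\}.$$
If revenue has curvature bounded away from zero, the exponent $1/3$ becomes $1/2$. One policy attains both rates for every lag, without knowing the lag or the curvature. At the covariate-free rate $B=\sqrt T$, the order $d\sqrt T$ cannot be improved even if the covariates are revised only about $d^2$ times.

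## 1 Introduction

A seller prices a product over $T$ periods. Before each decision she sees a covariate vector $x_t\in\mathbb R^d$. Demand follows a generalized linear model in the covariates and the price. The known regret guarantees are of three kinds:

1. Without covariates, the optimal regret is of order $\sqrt T$ (Broder and Rusmevichientong 2012; Keskin and Zeevi 2014).
2. With arbitrary covariates, UCB and Thompson sampling have regret $\tilde O(d\sqrt T)$ (Wang, Talluri and Li 2021).
3. Other policies have regret $\tilde O(\sqrt{dT})$, which is minimax optimal (Xu and Wang 2024; Zhao, Jiang and Yu 2024).

The policies of the third kind pay for about $\sqrt d$ times more price experimentation than a covariate-free policy, whether or not the covariates affect demand. We ask how far the bound $d\sqrt T$ can be improved without this charge.

Wang, Talluri and Li motivate arbitrary covariates by peer effects and competitors' actions, among other things. Such covariates respond to the seller's own prices and sales, usually after some delay. We show that this delay decides the question. The contributions are as follows.

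- **A lower bound for every lag.** We construct an environment in which one fixed $d$-dimensional parameter produces a fresh, independent price sensitivity about every $\tau/d$ periods. This gives a cube-root law under the assumptions of Wang, Talluri and Li, and a square-root law for curved revenue.
- **A matching policy.** The policy concentrates its experiments in random bursts, which end before the covariates can react. Its tests remain valid at every lag, so it does not need to know $\tau$.

For $B=\sqrt T$ the results give the following optimal worst-case regrets, up to logarithmic factors.

| | Short lag | Intermediate lag | Long lag |
|---|---|---|---|
| General revenue | $d\sqrt T$ for $\tau\le T/d^2$ | $T^{5/6}(d/\tau)^{1/3}$ | $\sqrt{dT}$ for $\tau\ge T/\sqrt d$ |
| Curved revenue | $d\sqrt T$ for $\tau\le \sqrt T/d$ | $T^{3/4}(d/\tau)^{1/2}$ | $\sqrt{dT}$ for $\tau\ge\sqrt T$ |

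§2 states the model, §3 gives the lower bound, §4 gives the policy, and §5 concludes. The appendix contains all proofs.

### 1.1 Literature Review

Competing with a small and a large model at once is the model selection problem for contextual bandits. For i.i.d. contexts, Chatterji, Muthukumar and Bartlett (2020) obtain the pair of regrets $(\sqrt T,\sqrt{dT})$ under a diversity condition. Foster, Krishnamurthy and Luo (2019) and Muthukumar and Krishnamurthy (2022) obtain slower rates under weaker conditions. They use the fact, which we also use, that a $d$-dimensional signal is easier to detect than to estimate.

Methods that combine bandit algorithms give the pair $(B,dT/B)$. Marinov and Zimmert (2021) prove that this trade-off is optimal for finite policy classes of log-cardinality $d$. One of their adversaries changes the problem as soon as the learner has explored it.

Thus the two extreme rates above have counterparts in the bandit literature. Our contribution is the dependence on the lag, including both critical ranges and adaptation to an unknown lag. We know of no earlier bound of this kind for pricing or for linear contextual bandits.

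Several ingredients come from earlier work.

- Khamaru et al. (2021) and Lattimore (2023) hide a parameter by building covariates from a running estimate. Jin (2026) reuses the uncertain directions of a Gaussian posterior block by block.
- Our price lottery is a two-point case of inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020), in the spanner form of Zhu et al. (2022).
- Random exploration on many time scales comes from non-stationary bandits (Auer, Gajane and Ortner 2019; Wei and Luo 2021).
- We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001), the online Newton step of Hazan, Agarwal and Kale (2007), and the determinant-doubling rule of Abbasi-Yadkori, Pál and Szepesvári (2011).

## 2 Problem Setup

In period $t$ the seller observes $x_t$, chooses $p_t\in[\underline p,\bar p]\subset[0,\infty)$, and observes
$$D_t=g(z_t(p_t)^\top\theta^*)+\epsilon_t,\qquad z_t(p)=(x_t,px_t),\qquad\theta^*=(\alpha^*,\beta^*).$$
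The link $g$ is known and $\theta^*$ is unknown. We abbreviate $z_t=z_t(p_t)$. The first assumption is that of Wang, Talluri and Li.

**Assumption 1 (Boundedness and link).** We have $\theta^*\in\Theta=\{\theta:\|\theta\|_2\le\bar\theta\}$ and $\|z_t(p)\|_2\le1$. Moreover, $0<\underline g\le g'\le\bar g$ on an interval containing every $z_t(p)^\top\theta$ with $\theta\in\Theta$.

**Assumption 2 (Lag $\tau$).** Given the past and $p_t$, the shock $\epsilon_t$ has a centered $\bar\sigma^2$-sub-Gaussian law $Q_t(\cdot\mid p_t)$. The pair $(x_t,Q_t)$ is a function of the covariates, prices and demands up to period $t-\tau$.

The case $\tau=1$ allows arbitrary feedback and martingale shocks. The case $\tau=T$ is a fixed covariate sequence. Randomized environments, including i.i.d. covariates, are covered by conditioning on their random seed.

**Performance measure.** Let $r_t(p)=p\,g(z_t(p)^\top\theta^*)$, let $p_t^*$ maximize it, and put $\Delta_t(p)=r_t(p_t^*)-r_t(p)$. The regret is $\mathbb E\sum_t\Delta_t(p_t)$.

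Let $\Theta_1\subset\Theta$ consist of the parameters with $\alpha_i=\beta_i=0$ for all $i\ge2$. When the first covariate is an intercept, this is the covariate-free model. Call an instance *curved* if $g'$ is Lipschitz and every covariate it can produce satisfies $\Delta_t(p)\ge\kappa(p-p_t^*)^2$ for all $p$, where $\kappa>0$ is fixed.

For a given policy we consider three worst-case regrets over environments of lag $\tau$:

- $R_1(\tau)$, over $\theta^*\in\Theta_1$;
- $R_d(\tau)$, over $\theta^*\in\Theta$;
- $R_d^{\rm cur}(\tau)$, over curved instances with $\theta^*\in\Theta$.

Write $\ell=\log T$. The constants $c,C>0$ may change from line to line. They depend only on $g(0),\underline g,\bar g,\underline p,\bar p,\bar\theta,\bar\sigma$ and, in statements about curved instances, on $\kappa$ and the Lipschitz constant of $g'$.

## 3 Regret Lower Bound

**Theorem 1 (Regret Lower Bound).** *Let $g(u)=u$, $[\underline p,\bar p]=[\frac12,\frac32]$, $\bar\theta=25$, $\bar\sigma=1$ and $\kappa=\frac12$. Let $d\ge3$, $T\ge d^4$, $1\le\tau\le T$ and $B\ge\sqrt T$, and put $\Lambda=\log(eT/d^4)$. Every policy with $R_1(\tau)\le B$ satisfies*
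$$R_d(\tau)\ge c\sqrt{dT}+cT\min\Big\{\frac{d\Lambda}B,\Big(\frac d{B\tau}\Big)^{1/3}\Big\},$$
$$R_d^{\rm cur}(\tau)\ge c\sqrt{dT}+cT\min\Big\{\frac{d\Lambda}B,\Big(\frac d{B\tau}\Big)^{1/2}\Big\}.$$
*This holds with i.i.d. standard normal shocks, even if the policy knows $\tau$.*

**Corollary 1.** *In this setting, suppose $T\ge d^5$ and $\tau\le T/(d^2\log^3T)$. A policy with $R_1(\tau)=O(\sqrt T)$ has $R_d(\tau)=\Omega(d\sqrt T\log T)$.*

The corollary follows because $\Lambda\ge\ell/5$. For such policies, the order of the UCB bound of Wang, Talluri and Li cannot be improved, including its logarithm.

### 3.1 Demand Model

Put $m=d-1$ and $y=p-1$. For $\nu\in(0,1]$ and $w,\omega\in\mathbb R^m$ with $\nu\|w\|\le1$, take
$$x=\tfrac\nu3(1,w),\qquad\alpha=3(2,\omega),\qquad\beta=-3(1,\omega).$$
Assumption 1 holds if $\|\omega\|\le5$, and $\omega=0$ gives a parameter in $\Theta_1$.

With $\zeta=w^\top\omega$, mean demand is $\nu[1-(1+\zeta)y]$ and revenue is $\nu[1-\zeta y-(1+\zeta)y^2]$. Hence, for $|\zeta|\le\frac12$,
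$$\Delta=\nu(1+\zeta)(y-y^*)^2,\qquad y^*=-\frac{\zeta}{2(1+\zeta)}.\tag{1}$$
The price $1$ is optimal when $\omega=0$, and it reveals nothing about $\omega$.

### 3.2 Covariates

Fix $\rho\in\{\frac13,\frac12\}$ and set
$$\delta=\frac1{300}\min\Big\{\frac{d\Lambda}B,\Big(\frac d{B\tau}\Big)^\rho\Big\},\qquad(\nu,\eta)=\begin{cases}(16\delta,\frac14),&\rho=\frac13,\\(1,\sqrt\delta),&\rho=\frac12.\end{cases}$$
In both cases $\nu\eta^2=\delta$. The first case is a small market with large changes in price sensitivity. The second is a unit market with small changes.

Put $a_t=-\nu y_t$ and $O_t=D_t-\nu(1-y_t)=a_t\zeta_t+\epsilon_t$. Under the prior $\omega\sim N(0,I/m)$, the posterior is $N(\mu_t,G_t^{-1})$, where
$$G_t=mI+\sum_{s\le t}a_s^2w_sw_s^\top,\qquad\mu_t=G_t^{-1}\sum_{s\le t}a_sO_sw_s .$$

Let $k=\lfloor m/2\rfloor\ge d/4$ and $n=\lceil\tau/k\rceil$. Cut the horizon into blocks of length $kn\ge\tau$, alternately *active* and *idle*, beginning with an active block. Idle blocks use $w_t=0$.

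At the start of an active block, let $(\mu,G)$ be the current values. If $\log\det(G/m)>m\Lambda/8$, the block is *off* and uses $w_t=0$. Otherwise it is *on*. In that case, use a fixed measurable rule to choose $w^1,\dots,w^k$ in the span of the $k+1$ lowest eigenvectors of $G$, such that
$$\mu^\top w^i=0,\qquad(w^i)^\top G^{-1}w^j=\eta^2\mathbf 1\{i=j\}.$$
Present each $w^i$ for a *segment* of $n$ consecutive periods.

Idle blocks leave $(\mu,G)$ unchanged, so this environment has lag $\tau$. Its rule does not involve $\omega$. Let $P_0$ be the law of the history when $\omega=0$, and let $\bar P$ be its law under the prior.

**Lemma 1.** *We have $\delta\le1/100$ and $\nu\|w_t\|\le1/10$. If the regret under $P_0$ is at most $B$, then*
$$P_0(\text{some active block is off})\le\tfrac1{25},\qquad{\rm TV}(P_0,\bar P)\le\tfrac1{300}.$$

The idea is that under $\bar P$ each segment has a new independent $\zeta\sim N(0,\eta^2)$. The seller can afford total information of order $\delta B$, but can collect only $n\nu\delta$ in any one segment. The divergence between $P_0$ and $\bar P$ is at most the product of these two quantities. Keeping this product small produces the two exponents.

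## 4 Burst-Based Pricing

The construction suggests that the seller should concentrate her experiments in short intervals. The following policy does so.

### 4.1 Algorithm

**Price lottery.** Given $\hat\theta\in\Theta$, let $\hat r_t(p)=p\,g(z_t(p)^\top\hat\theta)$. Let $\hat p$ maximize it and put $\hat\Delta_t(p)=\hat r_t(\hat p)-\hat r_t(p)$. For $\gamma>0$ choose
$$p'\in\arg\max_p\frac{(p-\hat p)^2}{1+\gamma\hat\Delta_t(p)}.$$
The *$\gamma$-lottery* offers $p'$ with probability $1/(2+2\gamma\hat\Delta_t(p'))$ and offers $\hat p$ otherwise.

**Block score.** Put $Y_t=D_t-g(z_t^\top\hat\theta)$ and $\lambda_0=2\bar g^2/\underline g^2$. For an interval $b$ of periods and $t\in b$, define
$$V_t=\lambda_0I+\sum_{s\in b,\,s\le t}z_sz_s^\top,\qquad h_t=z_t^\top V_t^{-1}\sum_{s\in b,\,s<t}z_sY_s,\qquad U_b(t)=\sum_{s\in b,\,s\le t}h_sY_s.$$
The score is large when residuals can be predicted from earlier residuals in the same block. Write $U_b$ for its final value.

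**Small model.** Let $\bar z_t=(x_{t,1},p_tx_{t,1})$ and $M_t=I+\sum_{s\le t}\bar z_s\bar z_s^\top$. The *small-model estimate* after period $t$ maximizes
$$\sum_{s\le t}\Big[D_sz_s^\top\theta-\int_0^{z_s^\top\theta}g(v)\,dv\Big]-\frac{\underline g}2\|\theta\|^2$$
over $\Theta_1$. This is the quasi-likelihood estimator of Wang, Talluri and Li with one covariate.

**Algorithm 1 (Burst Pricing).** The input is $B$. Set $\gamma=T/B$ and $\gamma_i=2^{-i}\gamma$ for $0\le i\le i_{\max}=\lfloor\log_2\gamma\rfloor$. Put $\pi_i=2^{-i-1}$ for $1\le i\le i_{\max}$, and let $\pi_0$ be the remaining probability. Put $\Gamma=C_0\sqrt d\,\ell^{3/2}$, where $C_0\ge1$ is a sufficiently large constant.

1. Start a *run*. Compute the small-model estimate $\hat\theta$ from all past data, and keep it fixed during the run.
2. For each $j=0,\dots,\lceil\log_2T\rceil$, cut the remaining periods into *level-$j$ blocks* of length $2^j$, the last possibly shorter. When a block $b$ begins, draw its *intensity* $\iota_b\sim\pi$ independently.
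3. In period $t$, let $\iota(t)$ be the largest intensity among the blocks containing $t$. Draw $p_t$ from the $\gamma_{\iota(t)}$-lottery.
4. After observing $D_t$, raise an *alarm* if either condition holds:
   - (A1) $U_b(t)>\Gamma$ for a block containing $t$;
   - (A2) for some $j,i,N$, the first $N$ level-$j$ blocks of intensity $i$ have ended, and their scores sum to more than $\Gamma\sqrt N$.
5. After an alarm, use the fallback below until period $T$. Otherwise, if $\det M_t$ exceeds twice its value at the start of the run, return to step 1.

The *fallback* starts from $\hat\theta=0$ and $W=I$, and uses the $\sqrt{T/d}$-lottery. After each period it adds $z_tz_t^\top$ to $W$. It then replaces $\hat\theta$ by the $W$-norm projection of $\hat\theta+\underline g^{-1}Y_tW^{-1}z_t$ onto $\Theta$.

### 4.2 Regret Analysis

Let $u_t(p)=z_t(p)^\top(\theta^*-\hat\theta)$, and let $e_t(\gamma)$ be the mean of $u_t(p)^2$ under the $\gamma$-lottery. The first lemma bounds the regret of any price by the error of any lottery, including a lottery that was not played.

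**Lemma 2.** *For every $\gamma>0$ and every price $p$:*

*(a) The mean of $\hat\Delta_t$ under the $\gamma$-lottery is at most $1/(2\gamma)$.*

*(b) $e_t(\gamma)\le18\,e_t(\gamma')$ whenever $\gamma'\le\gamma$.*

*(c) $\Delta_t(p)\le2\hat\Delta_t(p)+C(1/\gamma+\gamma e_t(\gamma))$.*

*(d) If the instance is curved and $\gamma\ge1$, the term $1/\gamma$ in (c) can be dropped.*

The next lemma says that the tests are valid under arbitrary feedback.

**Lemma 3.** *Let $\theta^*\in\Theta_1$ and $\tau\ge1$. With probability at least $1-C/T$, no alarm occurs and every run satisfies $\sum_tu_t(p_t)^2\le C\ell$.*

The lag enters only through the power of the tests.

**Proposition 1.** *Let the lag be $\tau$ and put $K=3T/\tau$. Let $\chi=0$ for curved instances and $\chi=1$ otherwise. For every $0\le i\le i_{\max}$, the expected regret of a run, given the history at its start, is at most*
$$C\ell^2B+C\min\Big\{\gamma d\ell^2,\ \chi2^iB+\gamma\big(\ell\Gamma+\Gamma\sqrt{K2^{-i}}+K2^{-i}\big)\Big\}.$$

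Optimizing over $i$ gives the result.

**Theorem 2 (Regret Upper Bound).** *Let $T\ge3$, $d\le T$ and $\sqrt T\le B\le\sqrt{dT}$. Put*
$$\Psi_\rho=\sqrt{dT}+T\min\Big\{\frac dB,\Big(\frac d{B\tau}\Big)^\rho\Big\}.$$
*Under Assumptions 1 and 2, Algorithm 1 satisfies, simultaneously for all $1\le\tau\le T$,*
$$R_1(\tau)\le CB\log^3T,\qquad R_d(\tau)\le C\Psi_{1/3}\log^4T,\qquad R_d^{\rm cur}(\tau)\le C\Psi_{1/2}\log^4T.$$

Changing $B$ by a logarithmic factor changes $\Psi_\rho$ by at most that factor. Theorems 1 and 2 therefore determine both trade-offs up to logarithmic factors.

## 5 Conclusion

Suppose irrelevant covariates must cost the seller nothing beyond logarithmic factors. Then the bound $d\sqrt T$ of Wang, Talluri and Li can be improved by a power of $d$ only when the covariates react slowly. Under their assumptions, improvement begins at lag $T/d^2$ and is complete at lag $T/\sqrt d$. With curved revenue, these thresholds fall to $\sqrt T/d$ and $\sqrt T$. We have not determined the exact logarithmic factors or the trade-off for $T<d^4$.

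## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Write $c_0=1/300$. Since $B\ge\sqrt T$ and $d^2/\sqrt T=e^{(1-\Lambda)/2}$,
$$\delta d\,e^{\Lambda/4}\le c_0\Lambda e^{1/2-\Lambda/4}\le\tfrac1{100},\qquad\delta^2B\le c_0^2\Lambda^2e^{(1-\Lambda)/2}\le4c_0^2.\tag{2}$$
In particular $\delta\le1/100$, $\nu\le1$ and $\eta\le1/4$.

**Norms.** Consider a block that is on. All eigenvalues of $G/m$ are at least $1$, and at least $m/2$ of them are as large as the $(k+1)$-st lowest. That eigenvalue is therefore at most $e^{\Lambda/4}$. Hence $\|w^i\|^2\le\eta^2me^{\Lambda/4}$, and (2) gives
$$\nu^2\|w^i\|^2\le\delta d\,e^{\Lambda/4}\le1/100.$$

**Blocks that are off.** By (1), the regret under $P_0$ is $R_0=\nu\,\mathbb E_0\sum_ty_t^2\le B$. So $\mathbb E_0\sum_ta_t^2\le\nu B$.

Let $A_i$ be the sum of $a_t^2$ over segment $i$ of a block. The $w^i$ are $G^{-1}$-orthogonal, so the block multiplies $\det G$ by $\prod_i(1+\eta^2A_i)$. Thus $\log\det(G/m)\le\eta^2\sum_ta_t^2$ at every block boundary. By Markov's inequality, some active block is off with $P_0$-probability at most
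$$\frac{\delta B}{m\Lambda/8}\le\frac{8c_0d}{m}\le\frac1{25}.$$

**Total variation.** Under $\bar P$, given the history before a block that is on, the variables $\omega^\top w^i$ are independent $N(0,\eta^2)$. The likelihood of a segment involves only its own variable. Each variable therefore still has law $N(0,\eta^2)$ when its segment begins.

For a segment, put $A=\sum a_t^2$ and $S=\sum a_tO_t$. The segment contributes the following factor to $d\bar P/dP_0$:
$$\mathbb E_{\zeta\sim N(0,\eta^2)}\,e^{\zeta S-\zeta^2A/2}=(1+\eta^2A)^{-1/2}\exp\frac{\eta^2S^2}{2(1+\eta^2A)}.$$
Periods with $w_t=0$ contribute the factor $1$.

We have $A\le\bar A:=n\nu^2/4$. Under $P_0$, $S$ is a sum of martingale differences, and $S^2$ and $A$ have the same conditional mean at the start of the segment. Its contribution to ${\rm KL}(P_0\|\bar P)$ is therefore at most
$$\frac{\eta^2}2\mathbb E_0A-\frac{\eta^2\,\mathbb E_0A}{2(1+\eta^2\bar A)}\le\frac{\eta^4\bar A}2\,\mathbb E_0A.$$
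Summing over segments gives ${\rm KL}(P_0\|\bar P)\le n\nu\delta^2B/8$.

Now $n\le1+4\tau/d$, and $\nu\delta^2B\le4c_0^2$ by (2). Also, $(4\tau/d)\nu\delta^2B$ is at most $64c_0^3\le 4c_0^2$ when $\rho=\frac13$, and at most $4c_0^2$ when $\rho=\frac12$. So the divergence is at most $c_0^2$. Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

It suffices to prove each of the two terms separately.

**The term involving $B$.** Let $R$ be the supremum of the regret over $\|\omega\|\le5$ in the environment of §3.2. When $\rho=\frac12$, Lemma 1 gives $|\zeta_t|\le\frac12$ for these instances, so they are curved by (1).

For $t$ in an active block, consider the event
$$F_t=\{\text{the block is on},\ \ \eta\le|\zeta_t|\le2\eta,\ \ |y_t|\le\eta/5,\ \ \|\omega\|\le5\}.$$
On $F_t$ we have $|y_t^*|\ge2\eta/5$, so the regret in period $t$ is at least $\delta/50$.

A standard normal variable has absolute value in $[1,2]$ with probability at least $0.27$. Markov's inequality gives $\bar P(\|\omega\|>5)\le1/25$. With Lemma 1,
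$$\bar P(F_t)\ge0.27\Big(1-\frac1{25}-\frac1{300}\Big)-\Big(P_0(|y_t|>\eta/5)+\frac1{300}\Big)-\frac1{25}\ge\frac15-\frac{25\,\mathbb E_0y_t^2}{\eta^2}.$$
At least $T/2$ periods lie in active blocks. Hence
$$R\ge\frac\delta{50}\Big(\frac T{10}-\frac{25R_0}\delta\Big)=\frac{\delta T}{500}-\frac{R_0}2.$$
Since $R\ge R_0$, we obtain $R\ge\delta T/750$.

**The term $\sqrt{dT}$.** This is the standard bound (Xu and Wang 2024; Zhao, Jiang and Yu 2024). We verify it in our normalization.

Take $\nu=1$, $\eta^4=m/(40T)$ and $\omega\in\{\pm m^{-1/2}\}^m$. Cut the horizon into $m$ segments of lengths $n_i\le2T/m$. In segment $i$, let $w$ be $\eta\sqrt m$ times the $i$-th coordinate vector. This is a fixed sequence with $\|w\|\le1$ and $\zeta=\pm\eta$, and $\eta\le\frac14$. The instances are curved.

Let $\omega,\omega'$ differ only in coordinate $i$, and let $L,L'$ be their regrets in segment $i$. Suppose $L\le\eta^2n_i$. By (1), $y^2\le\frac83\Delta+2\eta^2$, so
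$${\rm KL}(P_\omega\|P_{\omega'})=2\eta^2\,\mathbb E_\omega\sum_{t\in\text{segment }i}y_t^2\le\tfrac{28}3\eta^4n_i\le\tfrac12.$$
In each period of the segment, the two probabilities that $y_t$ has the wrong sign therefore sum to at least $\frac12$. A wrong sign costs at least $\frac34(2\eta/5)^2$. Thus $L+L'\ge0.06\,\eta^2n_i$.

The same inequality is immediate if $L>\eta^2n_i$. Averaging over $\omega$ gives regret at least $0.03\,\eta^2T\ge c\sqrt{dT}$. ∎

## Appendix B: Proofs for Section 4

We use three standard facts.

**(F1)** Fix $\lambda>0$, and let $f_s$ be determined before $\epsilon_s$ is drawn. By Ville's inequality, with probability at least $1-T^{-8}$, for all $t$,
$$\sum_{s\le t}f_s\epsilon_s\le\lambda\bar\sigma^2\sum_{s\le t}f_s^2+8\ell/\lambda.$$
Also, $\max_tY_t^2\le C\ell$ with probability at least $1-T^{-8}$.

**(F2)** Let $\epsilon$ have independent centered $\bar\sigma^2$-sub-Gaussian entries, and let $A$ have zero diagonal. Then $\mathbb Ee^{\lambda\epsilon^\top A\epsilon}\le e^{C\lambda^2\|A\|_F^2}$ for $|\lambda|\le c/\|A\|$. This is the off-diagonal step of the Hanson–Wright inequality (Vershynin 2018, §6.2).

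**(F3)** Let $\theta^*\in\Theta_1$, and identify $\Theta_1$ with a ball in $\mathbb R^2$. With probability at least $1-1/T$, the small-model estimates satisfy $\|\hat\theta_t-\theta^*\|_{M_t}^2\le C\ell$ for all $t$. This is Corollary 1 of Wang, Talluri and Li (2021), with one covariate and regularization parameter $1$.

Write $\bar Y_t=Y_t-\epsilon_t$ and $u_t=u_t(p_t)$. Assumption 1 gives
$$|u_t|\le2\bar\theta,\qquad u_t\bar Y_t\ge\underline g\,u_t^2,\qquad|\bar Y_t|\le\bar g|u_t|.$$

### B.1 Proof of Lemma 2

We omit the index $t$ and write $e=e(\gamma)$. Part (a) follows from the definition of the lottery.

Let $q\le\frac12$ be the probability of $p'$. Then $u(\hat p)^2\le2e$ and $u(\hat p)^2+u(p')^2\le e/q$. Since $u$ is affine,
$$u(p)=u(\hat p)+\varrho\,(u(p')-u(\hat p)),\qquad\varrho=\frac{p-\hat p}{p'-\hat p}.$$
The choice of $p'$ gives $\varrho^2\le2q(1+\gamma\hat\Delta(p))$. Consequently,
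$$u(p)^2\le4e+4\varrho^2e/q\le12(1+\gamma\hat\Delta(p))\,e.\tag{3}$$
For (b), apply (3) with $\gamma'$, average over the $\gamma$-lottery, and use (a).

For (c), let $f=r-\hat r$, so that
$$\Delta(p)=\hat\Delta(p)-\hat\Delta(p^*)+f(p^*)-f(p).\tag{4}$$
By (3), every price satisfies
$$|f(p)|\le\bar p\bar g|u(p)|\le\hat\Delta(p)+1/\gamma+3\bar p^2\bar g^2\gamma e.$$
Substituting this at $p$ and $p^*$ proves (c).

For (d), the slope of $u$ is at most $C\max|u|$ in absolute value. Since $g'$ is Lipschitz, differentiating $f$ gives $|f'|\le C\max|u|$. Curvature and (4) then give
$$\Delta(p)\le\hat\Delta(p)+C\sqrt{\Delta(p)}\,\max|u|.$$
Hence $\Delta(p)\le2\hat\Delta(p)+C\max u^2$. Finally, $\hat\Delta\le C$, so (3) gives $\max u^2\le C\gamma e$ when $\gamma\ge1$. ∎

### B.2 Ancillary Lemmas

Number the periods of a block up to a given time as $1,\dots,t$. Put $l_s=z_s^\top V_s^{-1}z_s\le1/\lambda_0$. Let $A_{rs}=z_r^\top V_r^{-1}z_s$ for $s<r$, and let $A_{rs}=0$ otherwise. In vector notation, $h=AY$ and $U_b(t)=Y^\top AY$.

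**Lemma 4.** *We have $\|A\|_F^2\le\sum_sl_s\le Cd\ell$ and $\|A\|\le3$. For every $y\in\mathbb R^t$,*
$$2y^\top Ay\ge\|Ay\|^2-\sum_sl_sy_s^2,\tag{5}$$
$$2y^\top Ay\ge2\underline g\,y^\top u-\underline g^2\|u\|^2-C-\sum_sl_sy_s^2.\tag{6}$$
*In particular, $\bar Y^\top A\bar Y\ge\underline g^2\|u\|^2/4-C$.*

*Proof.* Row $s$ of $A$ has squared norm at most $l_s$. Also $l_s\le\log(\det V_s/\det V_{s-1})$. These give the first claim.

Put $S_s=\sum_{r\le s}z_ry_r$. The Sherman–Morrison formula gives
$$\|S_s\|^2_{V_s^{-1}}-\|S_{s-1}\|^2_{V_{s-1}^{-1}}=2(Ay)_sy_s+l_sy_s^2-\frac{(Ay)_s^2}{1-l_s}.$$
Summing over $s$,
$$2y^\top Ay\ge\|Ay\|^2+\|S_t\|^2_{V_t^{-1}}-\sum_sl_sy_s^2.$$
This proves (5). It also gives $\|Ay\|^2\le2\|y\|\|Ay\|+\|y\|^2$, so $\|A\|\le3$.

For (6), use $\|S_t\|^2_{V_t^{-1}}\ge2S_t^\top\vartheta-\|\vartheta\|_{V_t}^2$ with $\vartheta=\underline g(\theta^*-\hat\theta)$. For the last claim, take $y=\bar Y$ in (6) and note that $\sum_sl_s\bar Y_s^2\le\underline g^2\|u\|^2/2$. ∎

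To study a run, condition on the history at its start. Extend it to period $T$, ignoring alarms and restarts. Write $e_t^i=e_t(\gamma_i)$. Let $\mathcal F_b$ contain everything that occurs before block $b$ begins and its intensity is drawn.

**Lemma 5.** *There is a constant $c_1>0$ with the following property. In the extended run, let $b$ have length at most $\tau$. For $t\in b$ and $0<\lambda\le c_1$,*
$$\mathbb E\Big[\exp\Big\{\lambda\Big(c_1\sum_{s\in b,\,s\le t}e_s^{\iota_b}-U_b(t)\Big)\Big\}\,\Big|\,\mathcal F_b,\iota_b\Big]\le e^{C\lambda+C\lambda^2d\ell}.$$

*Proof.* By Assumption 2, $\mathcal F_b$ determines all $(x_s,Q_s)$ with $s\in b$. Condition also on all intensities in force during $b$. Because $\hat\theta$ is fixed, the prices in $b$ are then independent. Given these prices, the shocks in $b$ are independent as well.

Expand
$$U_b(t)=\bar Y^\top A\bar Y+\bar Y^\top(A+A^\top)\epsilon+\epsilon^\top A\epsilon.$$
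Apply Cauchy–Schwarz to separate the last two terms. Use sub-Gaussianity for the linear term and (F2) for the quadratic term. With Lemma 4, for small $\lambda$,
$$\mathbb E[e^{-\lambda U_b(t)}\mid\text{prices}]\le\exp\{-\lambda\underline g^2\|u\|^2/4+C\lambda+C\lambda^2(\|u\|^2+d\ell)\}.$$
For $\lambda$ small enough, the exponent is at most $-\lambda\underline g^2\|u\|^2/8+C\lambda+C\lambda^2d\ell$.

Now average over the independent prices, using $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. The mean of $u_s^2$ is $e_s^{\iota(s)}$, which is at least $e_s^{\iota_b}/18$ by Lemma 2(b). This proves the claim. ∎

### B.3 Proof of Lemma 3

One period multiplies $\det M_t$ by at most $2$. During a run, the determinant therefore grows by a factor of at most $4$. If $M$ is the matrix at the start of the run, then $M_t\preceq4M$ throughout. On the event in (F3), the run satisfies
$$\sum_tu_t^2\le4\|\hat\theta-\theta^*\|_M^2\le C\ell.$$
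Since $\det M_T\le(1+T)^2$, there are at most $C\ell$ runs.

Consider any statistic $U=\sum h_tY_t$ tested in (A1) or (A2), and let it involve $N$ blocks. Put $H=\sum h_t^2$. Apply (5) to each block and use $Y_t^2\le C\ell$. This gives
$$H\le2U+CNd\ell^2.$$

Whether a period belongs to this sum is known before its shock is drawn. We may therefore apply (F1). Together with $h_t\bar Y_t\le\lambda h_t^2+\bar Y_t^2/(4\lambda)$, it gives
$$U\le(1+\bar\sigma^2)\lambda H+C\ell/\lambda.$$
Choose $\lambda=[4(1+\bar\sigma^2)\sqrt{Nd\ell}]^{-1}$. The two inequalities imply $U\le C\sqrt{Nd}\,\ell^{3/2}$, where $C$ does not depend on $C_0$.

Fact (F1) is uniform in time, so at most $CT\ell^3$ applications cover all runs and statistics. A union bound and a sufficiently large $C_0$ finish the proof. ∎

### B.4 Proof of Proposition 1

Work in the extended run. Let $T_A$ be the period of the first alarm, with $T_A=T+1$ if there is none. All sums stop at $T$. The actual run ends by $T_A$, and a single period costs at most $C$. It therefore suffices to bound the regret before $T_A$.

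Each period lies in at most $C\ell$ blocks, and $2^{-j-1}\le\pi_j\le2^{-j}$ for all $j\le i_{\max}$. Hence $\mathbb E2^{\iota(t)}\le C\ell^2$. Lemma 2(a) gives
$$\mathbb E\sum_t\hat\Delta_t(p_t)\le C\ell^2B.\tag{7}$$
By Lemma 2(c) and (d), it remains to bound
$$\mathbb E\sum_{t<T_A}\varphi_t,\qquad\varphi_t=\min_{0\le j\le i_{\max}}\big(\chi/\gamma_j+\gamma_je_t^j\big).$$

**First bound.** The top-level block covers the whole run. Apply (6) to this block with $y=Y$, and apply (F1) with $f_s=-u_s$. With probability at least $1-2T^{-8}$, for all $t$,
$$2U_b(t)\ge\tfrac12\underline g^2\sum_{s\le t}u_s^2-Cd\ell^2.$$
By (A1), this implies $\sum_{t\le T_A}u_t^2\le Cd\ell^2$.

The event $\{t\le T_A\}$ is known before $p_t$ is drawn. So Lemma 2(b) gives
$$\mathbb E\sum_{t\le T_A}e_t^0\le18\,\mathbb E\sum_{t\le T_A}u_t^2\le Cd\ell^2.$$
Thus $\mathbb E\sum_{t<T_A}\varphi_t\le B+C\gamma d\ell^2$.

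**Second bound.** Use only the level whose block length lies in $(\tau/2,\tau]$. It has at most $K$ blocks. The quantities $E_b^j=\sum_{t\in b}e_t^j$ are $\mathcal F_b$-measurable for every $j$.

We apply Lemma 5 in two ways. First, apply Markov's inequality to each initial part of a block, with $\lambda=c_1/\sqrt d$. Second, for each $N$, multiply the bounds over the first $N$ blocks of intensity $i$, using successive conditioning and $\lambda=c_1/\sqrt{dN}$, and apply Markov's inequality again.

A union bound gives an event $\mathcal G$ of probability at least $1-T^{-3}$ on which
$$c_1\sum_{s\in b,\,s\le t}e_s^{\iota_b}\le U_b(t)+C\ell\sqrt d\qquad\text{for all }b\text{ and }t\in b,$$
and, for every $N$ such that there are at least $N$ blocks of intensity $i$, the first $N$ satisfy
$$c_1\sum_bE_b^i\le\sum_bU_b+C\ell\sqrt{dN}+CN.\tag{8}$$
By (A1), there is a constant $C_1$ such that, on $\mathcal G$,
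$$\sum_{s\in b,\,s\le t}e_s^{\iota_b}\le C_1\Gamma\qquad\text{whenever }t\in b\text{ and }t<T_A.\tag{9}$$
The complement of $\mathcal G$ contributes at most $C$ to the bounds below.

Call a block *reached* if no alarm precedes it. Let its *type* be the smallest $j\le i$ with $E_b^j>C_1\Gamma$. Call it *light* if there is no such $j$. These properties are $\mathcal F_b$-measurable, so they are independent of $\iota_b$.

In every block we bound $\varphi_t$ using an index at most $i$. The terms $\chi/\gamma_j$ then total at most $\chi T/\gamma_i=\chi2^iB$. We now bound the error terms.

*Blocks of type $j$.* On $\mathcal G$, a reached block of type $j$ and intensity $j$ triggers an alarm by its end, by (9). So at most one such block is reached. The expected number of reached blocks of type $j$ is therefore at most $2/\pi_j\le2^{j+2}$.

If $j\ge1$, use the index $j-1$. The error term of the block is at most $\gamma_{j-1}C_1\Gamma$.

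If $j=0$, use the index $0$. By (9) and Lemma 2(b), its error term before $T_A$ is at most $18\gamma C_1\Gamma$ on $\mathcal G$.

Each type thus contributes at most $C\gamma\Gamma$ in expectation. All types together contribute at most $C\ell\gamma\Gamma$.

*Light blocks.* Use the index $i$. By independence of the intensity,
$$\gamma_i\,\mathbb E\sum_{b\text{ reached, light}}E_b^i=\frac{\gamma_i}{\pi_i}\,\mathbb E\sum_{b\text{ reached, light},\ \iota_b=i}E_b^i.\tag{10}$$
Here $\gamma_i/\pi_i\le2\gamma$.

Let $N_i$ be the total number of blocks of intensity $i$ at this level. Among the reached ones, all but possibly the last end before $T_A$. On $\mathcal G$, (A2) and (8) bound their total $E_b^i$ by $C(\Gamma\sqrt{N_i}+N_i)$. The last one, if it is light, adds at most $C_1\Gamma$.

Since $\mathbb EN_i\le K2^{-i}$, Jensen's inequality bounds (10) by
$$C\gamma\big(\Gamma+\Gamma\sqrt{K2^{-i}}+K2^{-i}\big).$$
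Adding the contributions and (7) proves the proposition. ∎

### B.5 Proof of Theorem 2

**Small model.** There are at most $C\ell$ runs, so (7) bounds the total of the $\hat\Delta_t$ terms by $C\ell^3B$. Lemmas 2(b) and 3 give $\mathbb E\sum_te_t^0\le C\ell^2$, where the sum covers all runs. Since $\gamma\le B$, Lemma 2(c) bounds the regret of the runs by $C\ell^3B$. An alarm has probability at most $C/T$ and adds at most $C$ in expectation.

**Fallback.** Let $\hat\theta_t$ be the estimate used in period $t$, and let $W_t$ include that period. Projection does not increase the distance to $\theta^*$. Using $u_t\bar Y_t\ge\underline gu_t^2$, we obtain
$$\|\hat\theta_{t+1}-\theta^*\|_{W_t}^2\le\|\hat\theta_t-\theta^*\|_{W_{t-1}}^2-u_t^2-\frac2{\underline g}u_t\epsilon_t+\frac{Y_t^2}{\underline g^2}z_t^\top W_t^{-1}z_t.$$
The conditional mean of $Y_t^2$ is at most $C$, and $\sum_tz_t^\top W_t^{-1}z_t\le Cd\ell$. Taking expectations and summing gives $\mathbb E\sum_tu_t^2\le Cd\ell$. By Lemma 2(a) and (c), the fallback has regret at most $C\ell\sqrt{dT}$.

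**Runs under the full model.** We have $B\le\sqrt{dT}$ and $\gamma\sqrt d\le\sqrt{dT}$. If $K2^{-i}\le d$, then $K2^{-i}\le\sqrt{dK2^{-i}}$. Otherwise $\gamma d\le\gamma\sqrt{dK2^{-i}}$. In either case, Proposition 1 bounds the regret of a run by
$$C\ell^{5/2}\Big(\sqrt{dT}+\min\Big\{\frac{dT}B,\ \chi2^iB+\gamma\sqrt{dK2^{-i}}\Big\}\Big).$$

For a curved instance, take $i=i_{\max}$. Then $\chi=0$ and $2^i>\gamma/2$. The second entry of the minimum is at most
$$\sqrt{2\gamma dK}=\sqrt6\,T\Big(\frac d{B\tau}\Big)^{1/2}.$$

For a general instance, put $\xi=T(d/(B\tau))^{1/3}$. The second entry equals
$$2^iB+\frac{\sqrt3\,\xi^{3/2}}{\sqrt{2^iB}}.$$
There are three cases.

- If $\xi\le B$, take $i=0$. The entry is at most $CB\le C\sqrt{dT}$.
- If $B<\xi<T$, choose $i\le i_{\max}$ with $\xi/2<2^iB\le\xi$. The entry is at most $C\xi$.
- If $\xi\ge T$, then $d\ge B$ and $\Psi_{1/3}\ge T$, so the claimed bound is trivial.

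Summing over the at most $C\ell$ runs and adding the fallback completes the proof. ∎
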